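\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\scost}{\mathrm{scost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\home}{\mathrm{home}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1.}}

\title{Fair Correlation Clustering at Almost Every Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study correlation clustering in which each of arbitrarily many colors has its own lower and upper quota in every cluster. Earlier guarantees cover special quotas, and they degrade with the fairlet size, the number of colors, or the smallest quota. We remove all three dependencies. For every fixed $\delta>0$, a polynomial-time algorithm meets every quota in every cluster up to a factor $1+\delta$, at a cost within an absolute constant of the fair optimum.

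This leads to algorithms with no violation at all. Suppose that the quotas are specified with a tolerance $\tau$. On every instance, for all $\tau$ outside a set of arbitrarily small constant measure, the exactly constrained problem has a polylogarithmic approximation in polynomial time and a constant-factor approximation in quasi-polynomial time. Exceptions are unavoidable. For each fixed rational $\tau\in(0,2/5]$, including the four-fifths rule, the problem is NP-hard to approximate within $n^{1-\varepsilon}$, and this exponent is tight.
\end{abstract}

\section{Introduction}

A standard way to make a clustering fair is to bound, from below and from above, the share of each protected group in each cluster~\cite{bera,bercea}. The groups are called colors, and we call the bounds quotas. A typical choice is the four-fifths rule, under which the share of a color in a cluster must be between $4/5$ and $5/4$ of its share in the population.

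Ahmadian, Epasto, Kumar, and Mahdian~\cite{aekm} brought such constraints to correlation clustering. They reduced the problem to partitioning the vertices into small fair sets, called fairlets, under a median objective. Their reduction needs only that fair clusters can be merged, so it applies to arbitrary quotas. However, it loses a factor proportional to the size of the largest fairlet, and it needs an algorithm for the median problem. They supplied one when no color may hold a majority and when all colors must be equally represented. For general quotas the approximability has remained open. A single rare color with a positive lower quota already forces every fairlet to be large.

We give algorithms for arbitrary quotas on any number of disjoint colors, with no dependence on the fairlet size. Our main result (Theorem~\ref{thm:main}) is that an arbitrarily small \emph{multiplicative} slack $\delta$ suffices for an absolute constant ratio. No cluster is exempt from the quotas and there is no additive error. For example, a color with a positive lower quota appears in every cluster, however rare the color and however small the cluster.

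The slack can then be removed for almost every choice of the tolerance (Theorem~\ref{thm:most}). Take any input, and replace the $80\%$ of the four-fifths rule by a random number between $79\%$ and $81\%$. With probability $0.99$ over this number, we approximate the optimum under the resulting rule while obeying that same rule exactly. The ratio is $O(\log^6 n)$ in polynomial time and $O(1)$ in quasi-polynomial time. In contrast, at precisely $80\%$ there are inputs on which a ratio of $n^{1-\varepsilon}$ is NP-hard, and $O(n\log n)$ is always achievable (Theorem~\ref{thm:hard}). Since fairlets have at most $n$ vertices, a nearly linear loss in the fairlet size is necessary in the worst case.

Our algorithm repairs an unconstrained clustering. Once the approximate size of each cluster is fixed, the repair is a flow problem, so the task is to choose the sizes. We draw them from a linear program. This disturbs the total of each color, and with many colors the disturbances do not concentrate. The main technical step shows that most of the disturbance can be absorbed among clusters of equal size, at constant cost per unit, and that what remains does concentrate.

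\para{Related work}

\noindent{\it Correlation clustering.}
The problem is due to Bansal et al.~\cite{bbc}. On complete graphs it is APX-hard and has a deterministic $4$-approximation~\cite{cgw}, which is all we use. Much better constants are known~\cite{gs}.

\noindent{\it Fair clustering in metric spaces.}
Fairlets were introduced by Chierichetti et al.~\cite{cklv}. For general quotas, Bera et al.~\cite{bera} and Bercea et al.~\cite{bercea} obtained constant ratios with an additive violation. Such a violation is a weak guarantee in correlation clustering, since every singleton satisfies it. Without violation, Dai et al.~\cite{dmv} gave an $O(\log k)$-approximation for $k$-median in time $n^{O(C)}$, where $C$ is the number of colors. For the different notion of pairwise fairness, Vakilian~\cite{vak} achieved this ratio in polynomial time, while overlapping groups make that problem inapproximable~\cite{pairwise}.

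\noindent{\it Fair correlation clustering.}
The ratios in~\cite{aekm} are $256$ when every upper quota is $1/2$, and $O(C^2)$ when it is $1/C$. Ahmadi et al.~\cite{agss} independently treated exact proportions; see also~\cite{fm}. For exact proportions, Chakraborty et al.\ obtained a constant for two colors~\cite{colt} and $O(C^{3.81})$ in general~\cite{multi}. The complexity of finding an optimal solution is studied in~\cite{forests,params}.

The closest result to ours is by Ahmadian and Negahbani~\cite{an}. They allow upper quotas $\beta_c$ to be exceeded by a factor $1+\delta$ and obtain the ratio $O(1/(\delta\min_c\beta_c))$. Their algorithm handles overlapping groups and depends more mildly on $\delta$ than ours. It has no lower quotas, however, and it may leave any number of vertices in unfair singletons. They suspected that some violation is necessary, and Theorem~\ref{thm:hard} confirms this for two-sided quotas, even on disjoint colors.

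We borrow several ideas. Repairing an unconstrained solution is the approach of~\cite{colt,multi}. Our charging by neighborhood differences and our use of merging follow~\cite{aekm}. Fixing integer bounds for each cluster and then solving a flow problem appears in~\cite{bercea,vak}, and our linear program is a disjunctive formulation in the sense of Balas~\cite{balas}. The passage from slack to most parameter values follows Young's loose competitiveness for paging~\cite{young}.

\section{Problem Statement}

\para{Correlation clustering}
The input is a complete graph $G$ on a set $V$ of $n\ge2$ vertices, with each edge labeled positive or negative. A clustering $\CC$ is a partition of $V$. Its cost, $\cost(G,\CC)$, counts the negative edges within clusters and the positive edges between clusters. Let $\dist(\CC,\CD)$ count the pairs that share a cluster in exactly one of $\CC$ and $\CD$. Checking each pair gives
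\begin{equation}\label{eq:tri}
\cost(G,\CC)\le\cost(G,\CD)+\dist(\CC,\CD),\qquad
\dist(\CC,\CD)\le\cost(G,\CC)+\cost(G,\CD).
\end{equation}

\para{Fairness constraints}
The vertices are partitioned into color classes $V_c$, and each color has rational quotas $0\le\alpha_c\le\beta_c$. The \emph{profile} of $S\subseteq V$ is the vector $\chi(S)=(|S\cap V_c|)_c$. We write $\|x\|$ for the $\ell_1$-norm, and $|x|=\sum_c x_c$ for the \emph{size} of a vector $x\ge0$. Minima, positive parts, and inequalities of vectors are coordinatewise.

For $\delta\ge0$, a vector $x$ is \emph{$\delta$-fair} if
\[
\frac{\alpha_c}{1+\delta}\,|x|\ \le\ x_c\ \le\ (1+\delta)\beta_c\,|x|\qquad\text{for every color }c .
\]
A set is $\delta$-fair if its profile is, and a clustering is $\delta$-fair if all its clusters are. \emph{Fair} means $0$-fair. A disjoint union of fair sets is fair. Hence a fair clustering exists exactly when $V$ is fair, which we assume. Let $\OPT_\delta$ be the least cost of a $\delta$-fair clustering.

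We use the letter $\delta$ for a slack granted only to the algorithm, and $\tau$ for a \emph{tolerance} that is part of the problem. With the \emph{proportional} quotas $\alpha_c=\beta_c=|V_c|/n$, the four-fifths rule is $\tau$-fairness for $\tau=1/4$. All numerical inputs are rational, and running times omit a factor polynomial in their bit length.

\section{Overview of Results}\label{sec:overview}

The constants hidden in the next two theorems are absolute. They are large, and we have not tried to optimize them.

\begin{thm}\label{thm:main}
There is a randomized algorithm that, given an instance with arbitrary quotas, $\delta\in(0,1]$, and an integer $g\ge1$, runs in time $(n/\delta)^{O(g)}$ and always returns a $\delta$-fair clustering. Its expected cost is $O(1+\delta^{-6}/g)\cdot\OPT_0$.
\end{thm}

Taking $g=\lceil\delta^{-6}\rceil$ gives an absolute constant ratio. Taking $g=1$ gives the ratio $O(\delta^{-6})$ in time polynomial in $n$ and $1/\delta$.

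\begin{thm}\label{thm:most}
Fix $\eta\in(0,1)$. There is a randomized algorithm that, given an instance with arbitrary quotas, $\tau\in[0,1]$, and an integer $g\ge1$, runs in time $(n/\eta)^{O(g)}$ and always returns a $\tau$-fair clustering. For every instance there is a set $B\subseteq[0,1]$ of measure at most $\eta$ such that, for all $\tau\notin B$, the expected cost is
\[
O\!\left(1+\frac{(\eta^{-1}\log n)^6}{g}\right)\cdot\OPT_\tau .
\]
\end{thm}

Here the output and the optimum obey the same constraints. The exceptional set $B$ depends on the instance, and the next theorem shows that it must.

\begin{thm}\label{thm:hard}
(a) Fix a rational $\tau\in(0,2/5]$ and $\varepsilon\in(0,1)$. With proportional quotas, it is NP-hard to find a $\tau$-fair clustering of cost at most $n^{1-\varepsilon}\,\OPT_\tau$. This holds even if the positive edges form disjoint cliques, there are at most $n^\varepsilon$ colors, and the output may violate the bounds by a further factor $1+1/(2n)$.

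(b) For arbitrary quotas, a fair clustering of cost $O(n\log n)\cdot\OPT_0$ can be found in polynomial time.
\end{thm}

The last clause of (a) also shows that, in time polynomial in $n/\delta$, the exponent $6$ in Theorem~\ref{thm:main} cannot be brought below $1$ unless $\mathrm{NP}=\mathrm{RP}$. We prove Theorem~\ref{thm:hard} in Section~\ref{sec:hard}. The rest of this section describes the algorithm. Put $\gamma=\delta/10$ and $\theta=1+\gamma$, so that $\theta^3\le\min(1+\delta,3/2)$. Let $\CD$ be a clustering that is to be repaired.

\para{Slots}
Each cluster $D_i\in\CD$ defines an \emph{original slot} $i$. It has the vector $d_i=\chi(D_i)$, and its \emph{weight} $w_i$ is the power of two with $w_i\le|D_i|<2w_i$. For each weight $w\in\{1,2,4,\dots\}$ up to $n$, we add $n$ \emph{spare slots} with $w_i=w$ and $d_i=0$. The algorithm may create more spare slots later.

A \emph{layout} consists of a vector $x_i\ge0$ for each slot and one further vector $x_0\ge0$, the \emph{reserve}, such that $x_0+\sum_i x_i=\chi(V)$. Sums over $i$ never include the reserve. The \emph{slot cost} of a layout is
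\[
\scost(x)=\sum_i w_i\|x_i-d_i\| .
\]

\para{Types}
A \emph{box} is a polytope of the form $\{x:\ \ell\le x\le h,\ a\le|x|\le a'\}$ with $\ell\ge0$. For $\lambda\ge0$ define the box
\[
P_\lambda=\bigl\{x:\ \lceil\alpha_c\lambda\rceil\le x_c\le\lfloor\theta^3\beta_c\lambda\rfloor\ \text{ for all }c,\quad
\lceil\lambda\rceil\le|x|\le\lfloor\theta^3\lambda\rfloor\bigr\}.
\]
In particular, $P_0=\{0\}$. Every fair integer vector with size in $[\lambda,\theta^3\lambda]$ lies in $P_\lambda$, and every point of $P_\lambda$ is $\delta$-fair.

The \emph{types} of a slot of weight $w$ are $0$ and the numbers $\theta^j$, $j\in\mathbb{Z}$, that lie in $[w/4,4w]$. There are at most $q=\lfloor\log_\theta16\rfloor+1=O(1/\gamma)$ nonzero types, and all points of their boxes have size at most $6w$. The \emph{home} type of a spare slot is $0$. The home type of an original slot is the type $\lambda$ with $\theta\lambda\le|D_i|<\theta^2\lambda$.

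\para{The linear program}
A \emph{guess} has three parts. The first is a threshold $\omega$, which is $0$ or a slot weight. Slots of weight above $\omega$ are \emph{heavy}, and the others are \emph{light}. The second is a type for each heavy slot, with fewer than $g$ of these slots away from their home type.\ The third is a reserve size $t\in\{0,\dots,n\}$. There are $(n/\delta)^{O(g)}$ guesses.

For each guess, set $W=12q\omega/\gamma$ and consider the following program, in which $\lambda$ ranges over the types of slot $i$:
\begin{align*}
\text{minimize}\quad&\sum_i\Bigl(w_i\sum_\lambda\|z_{i\lambda}-y_{i\lambda}d_i\|+\gamma w_i^2\,(1-y_{i,\home(i)})\Bigr)\\
\text{subject to}\quad&y_{i\lambda}\ge0,\qquad \sum_\lambda y_{i\lambda}=1,\qquad z_{i\lambda}\in y_{i\lambda}P_\lambda,\\
&\lceil\alpha_ct\rceil\le x_{0c}\le\lfloor\beta_ct\rfloor,\qquad|x_0|=t,\qquad x_0+\sum_{i,\lambda}z_{i\lambda}=\chi(V).
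\end{align*}
Here $z\in yP$ stands for the inequalities of $P$ with all bounds multiplied by $y$. Each heavy slot must have $y_{i\lambda}=1$ for its guessed type. If $t<W$, each light slot must have $y_{i0}=1$. We write $\LP$ for the optimal value.

\begin{algorithm}[h]
\caption{Correlation clustering with quotas}\label{alg:main}
\begin{algorithmic}[1]
\State $\CD\gets$ a $4$-approximate unconstrained clustering~\cite{cgw}.
\For{each guess whose linear program is feasible}
\State Solve the linear program.
\State\label{ln:draw} Independently for each slot $i$, draw type $\lambda$ with probability $y_{i\lambda}$.
\State\label{ln:count} For each light weight $w$ and each type $\lambda\ne0$, make the number of slots of this weight and type equal to $\lfloor\sum_{i:w_i=w}y_{i\lambda}\rfloor$, by giving type $0$ to surplus slots or creating spare slots.
\State\label{ln:flow} Find an integer layout of least slot cost with $x_0\in P_t$ and each $x_i$ in the box of its type.
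\State Turn this layout into a clustering (Lemma~\ref{lem:from}).
\EndFor
\State Of the clusterings found, return the one closest to $\CD$.
\end{algorithmic}
\end{algorithm}

The analysis rests on four lemmas. The first two translate between clusterings and layouts, and the third exhibits a good guess. They are proved in Appendix~\ref{app:a}. The fourth is the core of the argument and occupies Section~\ref{sec:round}.

\begin{lemma}\label{lem:to}
The profiles of the clusters of any clustering $\CF$ can be placed in distinct slots so that $w_i/2\le|x_i|\le4w_i$ for every used slot, and $\scost(x)\le8\,\dist(\CD,\CF)$. The unused slots and the reserve hold $0$.
\end{lemma}

\begin{lemma}\label{lem:from}
Given an integer layout with $|x_i|\le6w_i$ for all slots, one can efficiently find a clustering $\CC$ whose profiles are the nonzero vectors of the layout and which satisfies $\dist(\CD,\CC)\le6\,\scost(x)+|x_0|^2$.
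\end{lemma}

\begin{lemma}\label{lem:guess}
Let $\CF$ be a fair clustering and let $\Phi=8\,\dist(\CD,\CF)$. Some guess has a feasible program and satisfies
\[
\omega^2\le\frac{2\Phi}{g\gamma},\qquad t\le W+4\omega,\qquad \LP\le3(\Phi+\omega t).
\]
\end{lemma}

\begin{lemma}\label{lem:round}
For every guess with a feasible program, the layout in line~\ref{ln:flow} always exists and can be found in polynomial time. Its expected slot cost is $O(\LP+\gamma^{-5}\omega^2)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each output cluster has its profile in some $P_\lambda$, so it is $\delta$-fair. Let $\CF$ be an optimal fair clustering, and take the guess from Lemma~\ref{lem:guess}. In line~\ref{ln:flow} we have $|x_0|\le\theta^3t$, and $t=O(\omega/\gamma^2)$. By Lemmas~\ref{lem:from} and~\ref{lem:round}, the output $\CC$ satisfies
\[
\E\,\dist(\CD,\CC)=O(\Phi+\gamma^{-5}\omega^2)=O(1+\gamma^{-6}/g)\cdot\dist(\CD,\CF).
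\]
Since $\cost(G,\CD)\le4\,\OPT_0$, the second inequality in~\eqref{eq:tri} gives $\dist(\CD,\CF)\le5\,\OPT_0$. The first inequality finishes the proof.
\end{proof}

The displayed bound holds for every $\CD$ and every fair $\CF$. Thus the same guarantee applies to the closest fair clustering problem of~\cite{colt,multi}, with arbitrary quotas.

\begin{proof}[Proof of Theorem~\ref{thm:most}]
Let $\Delta=\eta/(3\lceil\log_2n\rceil)$. If $\tau<\Delta$, return $\{V\}$. Otherwise let $\tau'=\tau-\Delta$, and apply Theorem~\ref{thm:main} to the quotas $\alpha_c/(1+\tau')$ and $(1+\tau')\beta_c$, with $\delta=\Delta/2$. The output is $\tau$-fair because $(1+\tau')(1+\delta)\le1+\tau$. Its expected cost is $O(1+\Delta^{-6}/g)\cdot\OPT_{\tau'}$.

The integer $\OPT_\tau$ is nonincreasing in $\tau$ and is at most $n^2/2$. Its number of binary digits, taken to be $0$ for the value $0$, therefore changes at no more than $2\log_2n$ points $p$. Let $B$ be the part of $[0,1]$ covered by $[0,\Delta]$ and by the intervals $[p,p+\Delta]$. Its measure is at most $\eta$. For $\tau\notin B$, the values $\OPT_{\tau'}$ and $\OPT_\tau$ have equally many digits, so $\OPT_{\tau'}\le2\,\OPT_\tau$.
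\end{proof}

\section{Rounding the Cluster Sizes}\label{sec:round}

In this section we prove Lemma~\ref{lem:round}. Line~\ref{ln:flow} is a flow problem. A source sends $|x_i|$ units to slot $i$, which sends $x_{ic}$ units to color $c$ at cost $w_i|x_{ic}-d_{ic}|$. The reserve does the same at no cost, and color $c$ has demand $|V_c|$. All bounds and demands are integers, and the costs are convex with integer breakpoints. Hence an integer optimum exists and can be found in polynomial time whenever the problem is feasible~\cite{amo}. It remains to construct a cheap \emph{real} solution. The construction is used only in the analysis.

\subsection{Moving mass between boxes}

We need two sensitivity bounds, both proved in Appendix~\ref{app:b}. Among copies of one box, an error can be corrected at constant cost per unit. Among $q$ different boxes, the cost per unit is $O(q)$. The \emph{violation} of a vector with respect to a box is the sum of the amounts by which it breaks the inequalities of the box.

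\begin{lemma}\label{lem:same}
Let $x_1,\dots,x_M$ lie in a box $P$, and let $X\in MP$. There are $x'_1,\dots,x'_M\in P$ with sum $X$ such that $\sum_i\|x'_i-x_i\|\le3\,\|X-\sum_ix_i\|$.
\end{lemma}

\begin{lemma}\label{lem:diff}
Let $Q_1,\dots,Q_q$ be boxes and let $X_j\in Q_j$. Let $Y_j\ge0$ be vectors with $\sum_jY_j=\sum_jX_j$, and let $\nu$ be the sum of their violations with respect to the boxes $Q_j$. There are $Y'_j\in Q_j$ with $\sum_jY'_j=\sum_jX_j$ and $\sum_j\|Y'_j-Y_j\|\le2q\nu$.
\end{lemma}

\subsection{Slots of one weight}

We treat each light weight separately and preserve its color totals, apart from a small leftover.

\begin{lemma}\label{lem:band}
Fix a light weight $w$. Let $i$ range over the slots of weight $w$, and let $\LP_w$ be their contribution to $\LP$. For every outcome of lines~\ref{ln:draw} and~\ref{ln:count} there are vectors $x'_i$, each in the box of its slot's type, and a vector $u_w$ such that:
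\begin{enumerate}
\item[(a)] $u_w+\sum_ix'_i=\sum_{i,\lambda}z_{i\lambda}$;
\item[(b)] $u_w$ is a sum of at most $q$ terms $\varphi v$, where $0\le\varphi<1$ and $v\in P_\lambda$ for a type $\lambda$ of weight $w$;
\item[(c)] $\E\sum_iw\|x'_i-d_i\|=O(\LP_w+\gamma^{-5}w^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I_{i\lambda}$ indicate that slot $i$ draws type $\lambda$ in line~\ref{ln:draw}. In that event put $x_i=z_{i\lambda}/y_{i\lambda}\in P_\lambda$. Define
\[
s=6w,\qquad\Lambda=\sum_i\E\|x_i-d_i\|,\qquad\kappa=\sum_i(1-y_{i,\home(i)}).
\]
Then $|x_i|\le s$ and $\LP_w=w\Lambda+\gamma w^2\kappa$.

Suppose that each $\xi_i\in[0,R]$ depends only on the draw of slot $i$. It takes one fixed value with probability at least $y_{i,\home(i)}$. By independence,
\begin{equation}\label{eq:var}
\Var\sum_i\xi_i\le\kappa R^2\qquad\text{and}\qquad\Var\sum_i\xi_i\le R\;\E\sum_i\xi_i .
\end{equation}
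The first bound implies that the sum deviates from its mean by at most $R\sqrt\kappa$ in expectation.

Let $M_\lambda=\sum_iy_{i\lambda}$. From now on $\lambda$ ranges over the nonzero types with $M_\lambda>0$. If there are none, take all vectors to be $0$. The fractional and the sampled totals of a type are
\[
X_\lambda=\sum_iz_{i\lambda}\in M_\lambda P_\lambda,\qquad\widehat X_\lambda=\sum_iI_{i\lambda}x_i .
\]
Let $\ell_\lambda$ and $h_\lambda$ be the vectors of lower and upper coordinate bounds of $P_\lambda$, and let $L$ and $H$ be those of the largest type. Then $\ell_\lambda\le L$ and $h_\lambda\le H$. The box of the largest type is nonempty, and any two types are within a factor $16$. Therefore
\begin{equation}\label{eq:LH}
|L|\le s,\qquad H_c\le32\,h_{\lambda c}\quad\text{whenever }h_{\lambda c}\ge1 .
\end{equation}

\emph{Step 1: restoring the color totals.}
Split $x_i=e_i+f_i$, where $e_i=\min(x_i,L)$ and $f_i=(x_i-L)^+$. Let $\bar f_i=\E f_i$. Define
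\[
\pi_{\lambda c}=\frac{\sum_i\E\bigl[I_{i\lambda}(f_{ic}-\bar f_{ic})^+\bigr]}{\sum_i\E\,(f_{ic}-\bar f_{ic})^+}.
\]
If the denominator is zero, then $f_{ic}=\bar f_{ic}$ always holds for all $i$, and we set $\pi_{\lambda c}=0$. Otherwise $\sum_\lambda\pi_{\lambda c}=1$, because a slot of type $0$ has $f_i=0$. Now put
\[
Z_{i\lambda c}=\E[I_{i\lambda}e_{ic}]+I_{i\lambda}\min(f_{ic},\bar f_{ic})+\pi_{\lambda c}(\bar f_{ic}-f_{ic})^+,
\qquad Y_\lambda=\sum_iZ_{i\lambda}.
\]
The vectors $Z_{i\lambda}$ are nonnegative and depend only on the draw of slot $i$. In every outcome, $\sum_\lambda Z_{i\lambda}=\E e_i+\bar f_i=\E x_i$. Thus each slot simply divides its mean vector among the types, and
\begin{equation}\label{eq:Z}
\sum_\lambda Y_\lambda=\sum_\lambda X_\lambda,\qquad Z_{i\lambda c}\le H_c,\qquad|Z_{i\lambda}|\le s .
\end{equation}
Since $\E(\bar f_{ic}-f_{ic})^+=\E(f_{ic}-\bar f_{ic})^+$, the choice of $\pi$ gives $\E Y_\lambda=X_\lambda$.

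The vectors $Y_\lambda$ are close to the sampled totals:
\[
\sum_\lambda\|Y_\lambda-\widehat X_\lambda\|\le\sum_\lambda\Bigl\|\sum_i\bigl(I_{i\lambda}e_i-\E[I_{i\lambda}e_i]\bigr)\Bigr\|+\sum_i\|f_i-\bar f_i\| .
\]
By~\eqref{eq:var} with $R=L_c$, the first term has expectation at most $q|L|\sqrt\kappa$. For the second term, $\E\|f_i-\bar f_i\|\le2\,\E\|f_i-(d_i-L)^+\|\le2\,\E\|x_i-d_i\|$. Hence
\begin{equation}\label{eq:close}
\E\sum_\lambda\|Y_\lambda-\widehat X_\lambda\|\le2\Lambda+qs\sqrt\kappa .
\end{equation}

\emph{Step 2: restoring the bounds.}
Fix $\lambda$. We bound the expected violation of $Y_\lambda$ with respect to $M_\lambda P_\lambda$, independently of the number of colors.

The lower coordinate bounds always hold, since $Y_\lambda\ge\sum_i\E[I_{i\lambda}e_i]\ge M_\lambda\ell_\lambda$. By~\eqref{eq:var} and~\eqref{eq:Z}, the size bounds contribute at most $s\sqrt\kappa$ in expectation. For the upper coordinate bounds there are three kinds of colors.
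\begin{itemize}
\item If $h_{\lambda c}=0$, then $Y_{\lambda c}$ is nonnegative with mean $0$, so it is $0$.
\item Consider the colors with $X_{\lambda c}>M_\lambda h_{\lambda c}/2>0$. Their bounds $h_{\lambda c}$ sum to at most $2|X_\lambda|/M_\lambda\le2s$. Each contributes at most $H_c\sqrt\kappa$ in expectation, so by~\eqref{eq:LH} they contribute at most $64s\sqrt\kappa$ together.
\item Every other color has a gap $\Gamma=M_\lambda h_{\lambda c}-X_{\lambda c}\ge M_\lambda h_{\lambda c}/2>0$. We use $(a-\Gamma)^+\le a^2/(4\Gamma)$ and the second bound in~\eqref{eq:var} to get
\[
\E\,(Y_{\lambda c}-M_\lambda h_{\lambda c})^+\le\frac{\Var\,Y_{\lambda c}}{4\Gamma}\le\frac{H_cX_{\lambda c}}{2M_\lambda h_{\lambda c}}\le\frac{16X_{\lambda c}}{M_\lambda}.
\]
These colors contribute at most $16s$ together.
\end{itemize}
The total violation $\nu$ over all types thus satisfies $\E\nu\le qs(16+65\sqrt\kappa)$. Lemma~\ref{lem:diff} gives $Y'_\lambda\in M_\lambda P_\lambda$ with $\sum_\lambda Y'_\lambda=\sum_\lambda X_\lambda$. Together with~\eqref{eq:close}, it yields
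\begin{equation}\label{eq:close2}
\E\sum_\lambda\|Y'_\lambda-\widehat X_\lambda\|\le2\Lambda+O\bigl(q^2s(1+\sqrt\kappa)\bigr).
\end{equation}

\emph{Step 3: distributing the totals.}
Line~\ref{ln:count} changes the number of slots of type $\lambda$ from $\sum_iI_{i\lambda}$ to $\lfloor M_\lambda\rfloor$. By~\eqref{eq:var} with $R=1$, it affects at most $q(1+\sqrt\kappa)$ slots in expectation. Give a surplus slot the vector $0$, and give a newly created slot any point of its box. Each such change has norm at most $s$.

For each type, apply Lemma~\ref{lem:same} to its $\lfloor M_\lambda\rfloor$ slots, with the target $\lfloor M_\lambda\rfloor Y'_\lambda/M_\lambda$. This target is within distance $s$ of $Y'_\lambda$. Call the resulting vectors $x'_i$, with $x'_i=0$ for slots of type $0$, and let
\[
u_w=\sum_\lambda(M_\lambda-\lfloor M_\lambda\rfloor)\,\frac{Y'_\lambda}{M_\lambda}.
\]
Then (a) and (b) hold. By~\eqref{eq:close2},
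\[
\E\sum_i\|x'_i-d_i\|\le\Lambda+3\cdot2\Lambda+O\bigl(q^2s(1+\sqrt\kappa)\bigr).
\]
To obtain (c), multiply by $w$ and use $q^2\sqrt\kappa\le\gamma\kappa+q^4/\gamma$.
\end{proof}

\subsection{Absorbing the leftover}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Give each heavy slot the vector $z_{i\lambda}$ of its guessed type, and give the light slots the vectors from Lemma~\ref{lem:band}. The weights are powers of two, so the expected slot cost is $O(\LP+\gamma^{-5}\omega^2)$. Let $x_0$ be the reserve in the linear program, and let $u=\sum_{w\le\omega}u_w$. By (a), taking $x_0+u$ as the reserve gives a layout. We must show that $x_0+u\in P_t$.

This is clear if $u=0$, which is the case when $t<W$ or $\omega=0$. Suppose that $t\ge W>0$. Since $u\ge0$, all lower bounds of $P_t$ hold. By (b), $|u|\le12q\omega\le\gamma t$. So $|x_0+u|$ is at most the integer $t+12q\omega$, which is at most $\theta^3t$.

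The upper bound of a color $c$ holds if $u_c=0$. If $u_c>0$, then some type $\lambda$ of a light weight has $\lfloor\theta^3\beta_c\lambda\rfloor\ge1$. Hence $\beta_c\ge1/(6\omega)$, and so $\gamma\beta_ct\ge2q\ge1$. By (b) we also have $u_c\le\theta^3\beta_c|u|\le2\gamma\beta_ct$. Therefore
\[
x_{0c}+u_c\le(1+2\gamma)\beta_ct\le(1+3\gamma)\beta_ct-1\le\lfloor\theta^3\beta_ct\rfloor .
\]
The flow problem is thus feasible, and its integer optimum costs no more than this layout.
\end{proof}

\section{Worst-Case Tolerances}\label{sec:hard}

In this section we prove Theorem~\ref{thm:hard}. In the reduction, a variable is true when a large cluster is slightly above a threshold size, and false when it is slightly below. Each clause is a rare color, whose rounded bounds jump at the thresholds of its own variables.

\subsection{Hardness of approximation}

Write $b=1+\tau=b_1/b_2$ with integers $b_1,b_2$, so that $1<b^2<2$. Let $k$ be the least positive integer with $kb^2>k+1$. Then $(k-1)b^2\le k$, and hence
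\begin{equation}\label{eq:k}
k-1<\frac{k+1}{b^2}<k,\qquad k+1<kb^2<k+2 .
\end{equation}

We reduce from monotone 3-SAT, which is NP-complete~\cite{gj}. Each clause has at most three literals, on distinct variables, and they are all positive or all negative. Number the clauses $1,\dots,K$ with the negative ones first. We write $i\in c$ if variable $i$ occurs in clause $c$, and $|c|$ for the length of $c$. Let $N$ be the number of variables plus the number of clauses. We assume that $N$ is large in terms of $\tau$, and constants in this subsection may depend on $\tau$.

\para{Colors}
Choose distinct primes $p_i\in[N^4,2N^4]$, one for each variable, and let $m=N^{20}$. For each clause choose an integer
\[
n_c=b_1b_2\,a_c\prod_{i\in c}p_i\ \in\ [\,m+cN^{18},\ m+cN^{18}+N^{14}\,]
\]
such that no $p_i$ divides the integer $a_c$. This is possible because the interval allows more than $N$ consecutive values of $a_c$, and each prime excludes at most one of the first $N+1$. Then $n_c=(1+O(1/N))m$. Moreover, $bn_c$ and $n_c/b$ are integers, and they are divisible by $p_i$ exactly when $i\in c$.

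Let $n$ be the least power of two that is at least $N^{\lceil120/\varepsilon\rceil}$. There are $n_c$ vertices of each clause color $c$, and all remaining vertices have color $0$. In a $\tau$-fair set of size $s$, the number of vertices of color $c$ lies between
\[
L_c(s)=\Bigl\lceil\frac{n_cs}{bn}\Bigr\rceil\qquad\text{and}\qquad U_c(s)=\Bigl\lfloor\frac{bn_cs}{n}\Bigr\rfloor .
\]
The \emph{critical bound} of $c$ is $U_c$ if the clause is positive, and $L_c$ if it is negative.

\para{Blocks}
We define blocks with real \emph{nominal sizes} that sum to $n$. An integer size is \emph{admissible} for a block if it is within $r=n/N^{50}$ of the nominal size. Changing $s$ by at most $r$ changes the fractions in $L_c$ and $U_c$ by $O(N^{-30})$. All statements below concern admissible sizes.

\emph{Variable blocks.} Variable $i$ has one block of nominal size $n/p_i$, which is not an integer. A larger size encodes true, and a smaller size encodes false. Let $v_c$ be the sum of the critical bounds of $c$ over these blocks at their nominal sizes, so $v_c=O(N^{17})$. At the nominal size, both fractions are integers if $i\in c$, and are at least $1/p_i$ away from every integer otherwise. Suppose that the encoded assignment falsifies $\phi_c$ literals of $c$. Then the critical bounds of $c$ over the variable blocks sum to $v_c-\phi_c$ if $c$ is positive, and to $v_c+\phi_c$ if $c$ is negative. We will make the other blocks contribute exactly
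\[
R_c=\begin{cases}n_c-v_c+(|c|-1)&\text{if $c$ is positive,}\\ n_c-v_c-(|c|-1)&\text{if $c$ is negative.}\end{cases}
\]
Since $R_c=m+cN^{18}+O(N^{17})$, these numbers increase with $c$, and $T=R_K-R_1$ is $O(N^{19})$.

\emph{Tuning blocks.} For $j=2,\dots,K$ there are $R_j-R_{j-1}$ blocks of index $j$. Let $\mu_j=n_j-1/2$. The ratio $n_c/\mu_j$ is $1+O(1/N)$. It is at least $1+1/(4m)$ for $c\ge j$, and at most $1-1/(4m)$ for $c<j$. Together with~\eqref{eq:k}, this gives the following bounds.
\begin{itemize}
\item If $j$ is positive, the nominal size is $(k+1)n/(b\mu_j)$. Then $L_c=k$ for all $c$, while $U_c=k$ for $c<j$ and $U_c=k+1$ for $c\ge j$.
\item If $j$ is negative, the nominal size is $kbn/\mu_j$. Then $U_c=k+1$ for all $c$, while $L_c=k$ for $c<j$ and $L_c=k+1$ for $c\ge j$.
\end{itemize}
The negative clauses come first, so in both cases the critical bound of $c$ is $k$ for $c<j$ and $k+1$ for $c\ge j$. The tuning blocks thus contribute $kT+R_c-R_1$.

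\emph{Plain blocks.} The blocks so far have total nominal size $O(n/N)$. Divide the rest equally among $R_1-kT$ plain blocks. Each has nominal size $(1+O(1/N))n/m$. As $1<b<2$, each has $L_c=U_c=1$ for all $c$.

The tuning and plain blocks together contribute $R_c$. Summing over all blocks, for any admissible sizes we obtain
\begin{equation}\label{eq:clause}
\sum U_c=n_c+(|c|-1-\phi_c)\ \text{ for positive }c,\qquad
\sum L_c=n_c-(|c|-1-\phi_c)\ \text{ for negative }c .
\end{equation}
The term in parentheses is nonnegative exactly when the encoded assignment satisfies $c$.

\para{The graph}
There are at most $2m$ blocks, and every admissible size is at least $n/(2m)$. An assignment determines \emph{standard sizes} as follows. Round each variable block up or down according to its value, round the other blocks down, and adjust one plain block so that the total is $n$. Each standard size is within $2m\le r/2$ of the nominal size.

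Let $\CD$ be any partition of $V$ with the standard sizes of the all-true assignment. An edge of $G$ is positive exactly when it lies inside a cluster of $\CD$. Thus $\cost(G,\CF)=\dist(\CD,\CF)$ for every $\CF$.

\begin{lemma}\label{lem:yes}
If the formula is satisfiable, then $\OPT_\tau\le N^{41}n$.
\end{lemma}

\begin{proof}
Take the standard sizes of a satisfying assignment. Every block has $L_c\le U_c$, and every variable block has $U_c-L_c\ge2$. The term in parentheses in~\eqref{eq:clause} is between $0$ and $2$. Hence $\sum L_c\le n_c\le\sum U_c$ for every clause, and each clause color can be distributed within its bounds. Fill the blocks with color $0$. Only $O(Nm)$ vertices have a clause color, so color $0$ has share $1-o(1)$ in $V$ and in every block. The clustering is therefore $\tau$-fair.

Each block size differs by at most $4m$ from its size in $\CD$. So such a clustering can be reached from $\CD$ by moving $O(Nm+m^2)\le N^{41}$ vertices, and each move costs at most $n$.
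\end{proof}

\begin{lemma}\label{lem:no}
If some $\tau$-fair clustering $\CF$ has cost less than $n^2/N^{71}$, then the formula is satisfiable. The same holds if $\CF$ may violate the bounds by a further factor $1+1/(2n)$.
\end{lemma}

\begin{proof}
By the lower quota of color $1$, each cluster of $\CF$ contains that color. By its upper quota, the cluster then has size at least $n/(2m)$. Place $\CF$ in slots using Lemma~\ref{lem:to}. Every original slot and every used spare slot has weight at least $n/(8m)$. Consequently every slot satisfies
\[
\|x_i-d_i\|\le\frac{8m}{n}\cdot\frac{8n^2}{N^{71}}\le\frac r2 .
\]
Since $r<n/(2m)$, no spare slot is used, and each original slot holds a cluster whose size is admissible for its block. Fairness requires $\sum L_c\le n_c\le\sum U_c$. By~\eqref{eq:clause}, the encoded assignment satisfies every clause.

The further factor changes no rounded bound at an admissible size. It moves each fraction by only $O(m/n)=o(N^{-30})$, so it could matter only in a variable block with $i\in c$. There $|p_is-n|\ge1$, so the fraction differs from its nominal integer value by a relative amount of at least $1/n$. The factor cannot move it to that value or past it.
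\end{proof}

The construction takes polynomial time and uses at most $N+1\le n^\varepsilon$ colors. The gap between the two lemmas is $n/N^{112}>n^{1-\varepsilon}$. This proves Theorem~\ref{thm:hard}(a).

\subsection{A matching algorithm}

We use the greedy covering bound of Wolsey~\cite{wolsey}. Items have nonnegative prices and nonnegative integer vectors, and we seek a cheapest set of items whose vectors sum to at least a given nonnegative integer vector $a$. The greedy algorithm approximates this problem within $O(\log(2+|a|))$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
Round each quota inward to the nearest fraction in $[0,1]$ with denominator at most $n$. This does not change which sets are fair. After clearing denominators, a set $S$ is fair exactly when $\sigma(S)\ge0$. Here $\sigma$ is additive over disjoint sets, and it has two integer coordinates per color, each of absolute value at most $n^2$.

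Let $\CD$ be a $4$-approximate unconstrained clustering, and let $S_0$ be the union of its unfair clusters. Treat each fair cluster $D$ as an item with price $|D|$ and vector $\sigma(D)\ge0$, and greedily cover $(-\sigma(S_0))^+$. Merge the chosen clusters with $S_0$ into one cluster $S$, and keep the others. The result is fair.

Let $\CF$ be an optimal fair clustering, and let $S^*$ be the union of the clusters of $\CD$ that are not clusters of $\CF$. Then $S^*$ contains $S_0$, and it is fair because it is also a union of clusters of $\CF$. So the fair clusters of $\CD$ inside $S^*$ form a feasible cover. Each vertex of $S^*$ is in a pair on which $\CD$ and $\CF$ disagree, so $|S^*|\le2\,\dist(\CD,\CF)\le10\,\OPT_0$. Hence $|S|=O(\log n)\cdot\OPT_0$, and the merge adds at most $n|S|$ to the cost of $\CD$.
\end{proof}

\section{Conclusions}

With general quotas, the best polynomial-time ratio for fair correlation clustering is $n^{1\pm o(1)}$, unless $\mathrm{P}=\mathrm{NP}$. This hardness is fragile. A small multiplicative slack gives a constant ratio, and on each instance almost every tolerance admits a good approximation with no violation. Neither guarantee depends on the number of colors, the quotas, or the fairlet size.

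Two questions remain. We do not know whether almost every tolerance admits a constant ratio in polynomial, rather than quasi-polynomial, time. We also do not know the best exponent of $1/\delta$ achievable in time polynomial in $n/\delta$, which lies between $1$ and $6$.

\begin{thebibliography}{99}\small

\bibitem{agss} S.~Ahmadi, S.~Galhotra, B.~Saha, and R.~Schwartz. Fair correlation clustering. arXiv:2002.03508, 2020.

\bibitem{aekm} S.~Ahmadian, A.~Epasto, R.~Kumar, and M.~Mahdian. Fair correlation clustering. In {\em AISTATS}, 2020. arXiv:2002.02274.

\bibitem{an} S.~Ahmadian and M.~Negahbani. Improved approximation for fair correlation clustering. In {\em AISTATS}, 2023. arXiv:2206.05050.

\bibitem{amo} R.~K. Ahuja, T.~L. Magnanti, and J.~B. Orlin. {\em Network Flows}. Prentice Hall, 1993.

\bibitem{balas} E.~Balas. Disjunctive programming. {\em Annals of Discrete Mathematics}, 5:3--51, 1979.

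\bibitem{pairwise} S.~Bandyapadhyay, E.~Chlamt\'a\v{c}, Z.~Friggstad, M.~Jamshidian, Y.~Makarychev, and A.~Vakilian. A polynomial-time approximation for pairwise fair $k$-median clustering. arXiv:2405.10378.

\bibitem{bbc} N.~Bansal, A.~Blum, and S.~Chawla. Correlation clustering. {\em Machine Learning}, 56:89--113, 2004.

\bibitem{bera} S.~K. Bera, D.~Chakrabarty, N.~Flores, and M.~Negahbani. Fair algorithms for clustering. In {\em NeurIPS}, 2019.

\bibitem{bercea} I.~O. Bercea, M.~Gro\ss, S.~Khuller, A.~Kumar, C.~R\"osner, D.~R. Schmidt, and M.~Schmidt. On the cost of essentially fair clusterings. In {\em APPROX/RANDOM}, 2019.

\bibitem{params} J.~Blaha, R.~Ganian, K.~Gillig, J.~S. H{\o}jlev, and S.~Wietheger. Fair correlation clustering meets graph parameters. arXiv:2602.15683, 2026.

\bibitem{forests} K.~Casel, T.~Friedrich, M.~Schirneck, and S.~Wietheger. Fair correlation clustering in forests. arXiv:2302.11295, 2023.

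\bibitem{multi} D.~Chakraborty, K.~Chatterjee, D.~Das, and T.-L. Nguyen. Generalizing fair clustering to multiple groups: Algorithms and applications. arXiv:2511.11539, 2025.

\bibitem{colt} D.~Chakraborty, K.~Chatterjee, D.~Das, T.-L. Nguyen, and R.~Nobahari. Towards fair representation: Clustering and consensus. In {\em COLT}, 2025. arXiv:2506.08673.

\bibitem{cgw} M.~Charikar, V.~Guruswami, and A.~Wirth. Clustering with qualitative information. {\em JCSS}, 71(3):360--383, 2005.

\bibitem{cklv} F.~Chierichetti, R.~Kumar, S.~Lattanzi, and S.~Vassilvitskii. Fair clustering through fairlets. In {\em NIPS}, 2017.

\bibitem{dmv} Z.~Dai, Y.~Makarychev, and A.~Vakilian. Fair representation clustering with several protected classes. In {\em FAccT}, 2022. arXiv:2202.01391.

\bibitem{fm} Z.~Friggstad and R.~Mousavi. Fair correlation clustering with global and local guarantees. In {\em WADS}, 2021.

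\bibitem{gs} D.~Garc\'ia-Soriano and A.~Schohn. Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829, 2026.

\bibitem{gj} M.~R. Garey and D.~S. Johnson. {\em Computers and Intractability}. Freeman, 1979. Problem LO2.

\bibitem{vak} A.~Vakilian. Tight approximations for pairwise fair clustering via scalar repair on tree embeddings. arXiv:2611.40409, 2026.

\bibitem{wolsey} L.~A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. {\em Combinatorica}, 2(4):385--393, 1982.

\bibitem{young} N.~E. Young. The $k$-server dual and loose competitiveness for paging. {\em Algorithmica}, 11(6):525--541, 1994.

\end{thebibliography}

\appendix

\section{Deferred Proofs of Section~\ref{sec:overview}}\label{app:a}

\begin{proof}[Proof of Lemma~\ref{lem:to}]
For a vertex $v$ in clusters $D(v)\in\CD$ and $F(v)\in\CF$, let $\err(v)=|D(v)\,\triangle\,F(v)|$. Then $\sum_v\err(v)=2\,\dist(\CD,\CF)$. Match $D_i$ with $F$ if $|D_i\cap F|>\max(|D_i|,|F|)/2$. Each cluster is matched at most once.

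If $F$ is matched with $D_i$, place it in slot $i$. Its size is between $|D_i|/2$ and $2|D_i|$, as required. Also,
\[
w_i\|x_i-d_i\|\le|D_i|\cdot|D_i\,\triangle\,F|\le2\sum_{v\in D_i\cap F}\err(v).
\]
Place each unmatched $F$ in its own spare slot, of weight $w$ with $w\le|F|<2w$. An unmatched cluster $S$ of either clustering contributes at most $|S|^2$ to the slot cost. For $v\in S$, the clusters $D(v)$ and $F(v)$ are not matched with each other, so $\err(v)\ge|S|/2$. Thus $|S|^2\le2\sum_{v\in S}\err(v)$. Every vertex is charged at most twice, so $\scost(x)\le4\sum_v\err(v)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:from}]
Keep $\min(d_{ic},x_{ic})$ vertices of color $c$ from $D_i$ in slot $i$. Distribute the other vertices arbitrarily so as to realize the layout. A pair that becomes separated contains a vertex that left its slot $i$, and each such vertex accounts for fewer than $2w_i$ pairs. A pair that becomes joined either lies in the reserve or contains a vertex that entered some slot $i$, and each such vertex accounts for at most $6w_i$ pairs. In total, $\|x_i-d_i\|$ vertices leave or enter slot $i$.
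\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
Start with the layout of $\CF$ from Lemma~\ref{lem:to}. Give slot $i$ its home type if $x_i$ lies in that box. Otherwise call the slot \emph{away}. Give an away slot type $0$ if $x_i=0$, and otherwise the type $\lambda$ with $\lambda\le|x_i|<\theta\lambda$. Each $x_i$ lies in the box of its type.

Every away slot satisfies
\begin{equation}\label{eq:away}
\gamma w_i^2\le2w_i\|x_i-d_i\| .
\end{equation}
For a spare slot this follows from $|x_i|\ge w_i/2$. For an original slot with home type $\lambda$, the fair integer vector $x_i$ has size outside $[\lambda,\theta^3\lambda]$. Its size therefore differs from $|D_i|$ by at least $(1-1/\theta)|D_i|\ge\gamma w_i/2$.

Let $\omega$ be the $g$th largest weight of an away slot, counted with multiplicity, or $0$ if fewer than $g$ slots are away. Then fewer than $g$ heavy slots are away, and~\eqref{eq:away} gives $g\gamma\omega^2\le2\Phi$.

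Now empty the light slots into the reserve one at a time, giving each type $0$, until the reserve has size at least $W$ or all light slots are empty. The reserve is a fair integer vector of size $t\le W+4\omega$. The slot cost rises by at most $\omega t$, and~\eqref{eq:away} still holds for each slot that does not have its home type. Setting $y_{i\lambda}=1$ and $z_{i\lambda}=x_i$ for the type $\lambda$ of each slot gives a feasible solution for this guess. By~\eqref{eq:away}, its value is at most three times its slot cost.
\end{proof}

\section{Deferred Proofs of Section~\ref{sec:round}}\label{app:b}

\begin{proof}[Proof of Lemma~\ref{lem:same}]
Let $P=\{x:\ell\le x\le h,\ a\le|x|\le a'\}$ and $\Delta=\|X-\sum_ix_i\|$. First ignore the size bounds. For each color $c$, change the numbers $x_{ic}$ within $[\ell_c,h_c]$, all in one direction, until they sum to $X_c$. The total movement is $\Delta$, so the size bounds are now violated by at most $\Delta$ in total.

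Suppose that $|x_i|>a'$. The average size is at most $a'$, so some $j$ has $|x_j|<a'$. Let $\rho=\min(|x_i|-a',\,a'-|x_j|)$. Since $\rho\le|x_i|-|x_j|\le|(x_i-x_j)^+|$, there is $\varphi\in[0,1]$ such that $\varphi\,(x_i-x_j)^+$ has size $\rho$. Transfer this vector from $x_i$ to $x_j$. In each coordinate, both new values lie between the two old values, so the coordinate bounds still hold. The movement is $2\rho$, and the total violation drops by at least $\rho$.

Each transfer brings another vector to size exactly $a'$, so after at most $M$ transfers no vector is too large. Vectors of size below $a$ are then treated symmetrically, by transfers from vectors of size above $a$. All transfers together cause movement at most $2\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
Form a network with a root, a node for each box, and a node for each color. A family $(Y_j)$ puts the value $|Y_j|$ on the arc from the root to $j$, and the value $Y_{jc}$ on the arc from $j$ to $c$. The boxes confine the value on each arc to an interval. Since $\sum_jX_j=\sum_jY_j$, the difference $X-Y$ is a circulation. Decompose it into weighted simple cycles, each of which traverses every one of its arcs in the direction given by the sign of $X-Y$ on that arc~\cite{amo}.

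Suppose that $Y$ violates the interval of an arc $e$ by $\nu_e>0$. As $X$ is feasible, the cycles through $e$ have total weight at least $\nu_e$. Let $e$ request portions of these cycles, of total weight exactly $\nu_e$. Add each cycle to $Y$ with the largest weight that any arc requested from it, and call the result $Y'$. The color totals are unchanged.

On every arc, $Y'$ lies between $Y$ and $X$. On a violated arc it has moved by at least $\nu_e$. Hence $Y'_j\in Q_j$ for all $j$. The added cycles have total weight at most $\nu$. Each visits every box node at most once, so it has at most $2q$ arcs. This gives $\sum_j\|Y'_j-Y_j\|\le2q\nu$.
\end{proof}

\end{document}
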